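# A Polylogarithmic Approximation for Two-Group Fair $k$-Means with Majority Representation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In minimum representation fair (MR-fair) clustering, introduced by Lawless and Günlük, each group must make up at least an $\alpha$ fraction of a prescribed number of the $K$ clusters. We give a deterministic polynomial-time $O(\log^2K)$-approximation for MR-fair $k$-means with two groups, any fixed rational threshold $\alpha=p/q\in(1/2,1)$, and no bounds on cluster sizes. The algorithm returns exactly $K$ nonempty clusters. It satisfies the fairness constraints exactly if each group has at least $p$ members per required cluster, and otherwise has additive violation less than one. The proof splits the problem into two independent sink location problems with quadratic flow costs. We approximate these by local search after lowering the exponent slightly below two. Some restriction on the groups is necessary: with two sensitive features and five groups, approximation within $K^{1-\varepsilon}$ is NP-hard, even in the plane and with additive violation $n^{1-\varepsilon}$.

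**Key words:** Clustering, Approximation Algorithms, Local Search, Network Flows, Fair Machine Learning

## 1. Introduction

When clusters are electoral districts or committee constituencies, a group benefits from a cluster only if it holds enough of it. Lawless and Günlük (2024) formalized this as *minimum representation fairness*. They proposed MiniReL, a variant of Lloyd's algorithm that solves an integer program in each iteration. MiniReL works well on benchmark data, but it can stop arbitrarily far from the optimum. They also showed that fairly assigning points to unconstrained centers can be arbitrarily bad. This leaves open whether an efficient algorithm can guarantee a cheap MR-fair clustering.

We answer this question for two groups and a strict majority threshold. This is the setting of their voting application and of ten of the thirteen datasets in their main table.

There are two difficulties. First, the algorithm must decide which clusters each group controls. Second, squared distances make distant parts of the data interact. Consider $h$ clusters at unit spacing, each with $m$ points and barely enough red members. One surplus blue point can be passed along the chain at cost about $h$, by shifting one point per cluster, whereas moving it directly costs about $h^2$. Passing $w$ points with $m\le w\le hm$ costs about $hw^2/m$. The data therefore behaves like a congested network. Our algorithm optimizes over this network explicitly.

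### 1.1. Related Work

Most guarantees in fair clustering concern constraints imposed on every cluster. Chierichetti et al. (2017) cluster small balanced sets called fairlets, and our blocks in Section 5 are fairlets in their sense. Bera et al. (2019) and Bercea et al. (2019) obtain constant factors with small additive violations by rounding an assignment to unconstrained centers. Cheng et al. (2026) improve the constant for $k$-means. These analyses use the fact that merging fair clusters preserves fairness, which fails for MR-fairness. Coreset methods avoid violations in time exponential in $K$ (Bandyapadhyay et al. 2021).

The closest polynomial-time method without violations is that of Dai et al. (2022). They move the data to $K$ sites, embed the sites in a tree and apply dynamic programming, obtaining ratio $O(\log K)$ for $k$-medians. We use their first step. For pairwise fair $k$-means, Vakilian (2026) obtains $O(K\log K)$ by this route and notes that replacing squared distances by a metric must lose a factor of order $K$. We know of no published polynomial-time approximation guarantee for MR-fair $k$-means.

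Our local search analysis builds on the swap and capture arguments of Arya et al. (2004) and on the flow decompositions of Korupolu et al. (2000). Ahmadian and Swamy (2012) analyze local search for uncapacitated facilities combined with free capacitated ones. All three have linear costs. Our flow model is inspired by the comparison between quadratic transport cost and electrical energy in optimal transport (Peyre 2018).

### 1.2. Main Contributions

For a fixed rational $\alpha=p/q\in(1/2,1)$ and unrestricted cluster sizes, our contributions are as follows.

- We give an $O(\log^2K)$-approximation for two groups. It is exactly fair if each group has at least $p$ members per required cluster, and has additive violation at most $2\alpha-1$ otherwise (Theorem 1).
- We show that the two groups can choose their sites independently, at a constant-factor loss (Lemma 2 and Theorem 3).
- We show that single swaps approximate sink location with flow costs of exponent $2-\eta$ within $O(\eta^{-2})$ (Theorem 5).
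- We prove $K^{1-\varepsilon}$ hardness for two sensitive features, even with large additive violations (Theorem 2).

Section 2 defines the problem and states the main results. Section 3 presents the flow formulation and the algorithm. Sections 4 and 5 analyze its two stages.

## 2. Minimum Representation Fair Clustering

The input is a collection $\mathcal X$ of $n$ rational points in Euclidean space, possibly with repetitions. Each sensitive feature partitions $\mathcal X$ into groups. Group $g$ has members $X_g$ and an integer requirement $\beta_g\ge0$.

**Definition 1 (MR-fairness).** A nonempty cluster $C$ *represents* $g$ if $|C\cap X_g|\ge\alpha|C|$. A clustering is *MR-fair* if each group $g$ is represented in at least $\beta_g$ clusters. It has *additive violation* $\delta$ if this holds with the weaker inequality $|C\cap X_g|\ge\alpha|C|-\delta$.

**Definition 2 (MR-fair $k$-means).** Find an MR-fair partition into nonempty clusters $C_1,\dots,C_K$, and centers $c_1,\dots,c_K$, minimizing $\sum_k\sum_{x\in C_k}\|x-c_k\|^2$. We denote the optimal value by $\mathrm{OPT}$.

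**Theorem 1.** *Let $\alpha=p/q\in(1/2,1)$. Given a feasible instance with one sensitive feature and two groups, a deterministic algorithm finds exactly $K$ nonempty clusters of cost at most*
$$q^{O(1)}\log^2(2K)\cdot\mathrm{OPT}$$
*in time polynomial in $q$ and the input size. The clustering is MR-fair if $|X_g|\ge p\beta_g$ for both groups. In all cases its additive violation is at most $2\alpha-1$.*

For $\alpha=0.51$, the condition asks for 51 members per required cluster. The theorem also applies to any number of groups if only one has a requirement, since its nonmembers can be treated as one group.

### 2.1. An Inapproximability Result for Two Features

**Theorem 2.** *Fix a rational $\alpha\in(1/2,1)$ and $\varepsilon\in(0,1)$. With two sensitive features taking two and three values, MR-fair $k$-means in the plane is NP-hard to approximate within $K^{1-\varepsilon}$. This holds even if the output may have additive violation $n^{1-\varepsilon}$.*

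*Proof Sketch.* With two features, a chain of clusters can pass a surplus cheaply in one direction only. We draw a planar graph using such chains, directed from the midpoint of each edge to its endpoints. The clusters that give up representation to absorb the surplus must then form a vertex cover. Appendix A contains the full proof.

## 3. Network Flow Framework

Until the appendix there are two groups, red ($R$) and blue ($B$), and the instance is feasible. A cluster represents at most one group, so $\beta_R+\beta_B\le K$.

Run a constant-factor algorithm for unconstrained $k$-means, such as local search (Kanungo et al. 2004). Let $\nu(x)$ be the center nearest to $x$, and call the elements of $\mathcal L=\nu(\mathcal X)$ *sites*. There are at most $K$ sites. Site $u$ receives $r_u$ red and $b_u$ blue points, and $m_u=r_u+b_u\ge1$. Write $d_{uv}=\|u-v\|$.

The *site cost* of a clustering is its cost after each $x$ is moved to $\nu(x)$. A site may host several clusters or none. This freedom avoids the bad example of Lawless and Günlük.

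**Lemma 1.** *Some MR-fair clustering with centers in $\mathcal L$ has site cost $\Theta_0=O(\mathrm{OPT})$. A clustering of site cost $\Theta$ has cost at most $2\Theta+O(\mathrm{OPT})$.*

*Proof.* Replace each optimal center $c$ by its nearest site $c'$. Then $\|\nu(x)-c'\|\le2\|\nu(x)-c\|$ for every $x$. Both claims follow from $(a+b)^2\le2a^2+2b^2$ and $\sum_x\|x-\nu(x)\|^2=O(\mathrm{OPT})$. ∎

From now on, each point sits at its site.

### 3.1. Deficits and Energy

The *deficit* of red at $u$ is $e_R(u)=\alpha m_u-r_u$, and that of blue is $e_B(u)=\alpha m_u-b_u$. A *flow* assigns a real number $f_{uv}$ to each ordered pair of distinct sites. The arcs $(u,v)$ and $(v,u)$ are separate, and each can carry flow in either direction. Put $\mathrm{out}_f(u)=\sum_v(f_{uv}-f_{vu})$.

**Definition 3 (Energy).** A flow *drains $e_g$ to* $S\subseteq\mathcal L$ if $\mathrm{out}_f(u)\ge e_g(u)$ for every $u\notin S$. Its *energy* is
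$$\sum_{u,v}d_{uv}^2|f_{uv}|+\sum_u\frac1{m_u}\Big(\sum_vd_{uv}|f_{uv}|\Big)^2 .$$
Let $\mathcal E_g(S)$ be the least energy of such a flow.

The set $S$ consists of the sites exempt from representing $g$, which act as sinks for its deficit. Let $k_g=\min\{|\mathcal L|,K-\beta_g\}$.

**Lemma 2.** *For each $g$, some set $O$ of $k_g$ sites has $\mathcal E_g(O)\le2\Theta_0$.*

*Proof.* In the clustering of Lemma 1, designate $\beta_g$ clusters that represent $g$. Let $O$ contain the centers of all other clusters. For each point $x$ at $u$ whose center is $v\ne u$, add $\alpha-\mathbf 1[x\in X_g]$ to $f_{uv}$.

The clusters centered at a site outside $O$ have nonpositive deficit, so $f$ drains $e_g$ to $O$. The first energy term is at most $\Theta_0$. So is the second, by Cauchy–Schwarz over the $m_u$ points at each site. ∎

The converse holds even when the two sets are chosen without reference to each other.

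**Theorem 3.** *Given any $S_R,S_B\subseteq\mathcal L$ of sizes $k_R,k_B$, one can construct in polynomial time $K$ nonempty clusters with the fairness guarantees of Theorem 1 and site cost at most $q^{O(1)}\big(\mathcal E_R(S_R)+\mathcal E_B(S_B)\big)$.*

**Theorem 4.** *Given $\Theta>0$, one can compute in polynomial time a set $S$ of $k_g$ sites with the following property. If some set $O$ of $k_g$ sites has $\mathcal E_g(O)\le\Theta$, then $\mathcal E_g(S)=O(\log^2(2K))\,\Theta$.*

### 3.2. A Two-Stage Algorithm

Let $d_{\min}$ and $d_{\max}$ be the least and greatest distances between distinct sites.

**Algorithm 1.**

**Input:** Data $\mathcal X$ and parameters $K,\alpha,\beta_R,\beta_B$.
**Output:** $K$ clusters and their centers.

1. Compute the sites $\mathcal L$.
2. Form a candidate pair $(S_R,S_B)$ by letting $S_g$ consist of the $k_g$ sites with largest $e_g$.
3. If $|\mathcal L|>1$, use Theorem 4 to form another candidate pair for each power of two $\Theta\in[d_{\min}^2,\,4nd_{\max}^2]$.
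4. Apply Theorem 3 to each pair and return the cheapest clustering.

*Proof of Theorem 1.* If $\Theta_0=0$, Lemma 2 shows that at most $k_g$ sites have positive $e_g$. The pair from Step 2 then has zero energy. Otherwise $d_{\min}^2\le\Theta_0\le nd_{\max}^2$, so Step 3 tries some $\Theta\in[2\Theta_0,4\Theta_0]$. By Lemma 2 and Theorem 4, that pair has energy $O(\log^2(2K))\Theta_0$. Theorem 3 and Lemma 1 complete the proof. ∎

## 4. First Stage: Choosing Exempt Sites via Local Search

Fix a deficit vector $e$. Let $0<\eta\le1/2$ and $z=2-\eta$. For a positive vector $\lambda$, a nonnegative matrix $A$ and arc loads $y\ge0$, define
$$F(y)=\lambda^\top y+\|Ay\|_z^z,\qquad \Psi(S)=\min\{F(|f|): f\text{ drains }e\text{ to }S\}.$$

Closing a sink pushes its flow onto routes that are already congested. In the analysis below, this loss can cancel the entire gain from opening new sinks when $z=2$. For $z<2$, an $\eta$ fraction of the gain remains.

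**Theorem 5.** *Let $|S|=|O|=k\ge1$. Suppose that $\Psi(S-s+o)\ge(1-\frac{\eta}{16k})\Psi(S)$ for all $s\in S$ and $o\notin S$. Then $\Psi(S)\le(C/\eta)^z\,\Psi(O)$ for an absolute constant $C$.*

*Proof.* Assume $S\neq O$, and put $S'=S\setminus O$ and $O'=O\setminus S$. Let $f$ and $f^*$ be optimal flows for $S$ and $O$. Define
$$\gamma=\nabla F(|f|),\qquad\gamma^*=\nabla F(|f^*|),\qquad\Delta=(\gamma+\gamma^*)^\top|f^*|.$$

**Step 1: Potentials.** Since $F$ is increasing and differentiable, $f$ also minimizes $\gamma^\top|f'|$ over flows $f'$ that drain $e$ to $S$. Linear programming duality gives potentials $\pi\ge0$ with the following properties.

- They vanish on $S$ and at each $u$ with $\mathrm{out}_f(u)>e(u)$.
- They differ by at most $\gamma_a$ across each arc $a$.
- If $f_a\ne0$, they drop by exactly $\gamma_a$ in the direction of the flow.

**Step 2: Decomposition.** Decompose $f-f^*$ into paths and cycles $J$ with amounts $w_J$, each following the sign of $f-f^*$ on its arcs. Paths start where $\mathrm{out}_f>\mathrm{out}_{f^*}$ and end where $\mathrm{out}_f<\mathrm{out}_{f^*}$.

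We divide the load of $J$ into a part charged to $f$ and a part charged to $f^*$. Let $\theta_a=\min\{1,|f_a|/|f_a-f_a^*|\}$ if $f_a(f_a-f^*_a)>0$, and $\theta_a=0$ otherwise. Put $\sigma_J(a)=\theta_aw_J$ and $\omega_J(a)=(1-\theta_a)w_J$ on the arcs of $J$, and zero elsewhere. Checking signs arc by arc gives
$$\sum_J\sigma_J\le|f|\le\sum_J\sigma_J+|f^*|,\qquad\sum_J\omega_J\le|f^*|.$$
Let $c_J=\gamma^\top\sigma_J$ and $\epsilon_J=(\gamma+\gamma^*)^\top\omega_J$. Then $\sum_J\epsilon_J\le\Delta$, and Step 1 gives
$$\big|c_J-w_J\big(\pi(\text{start of }J)-\pi(\text{end of }J)\big)\big|\le\epsilon_J.\tag{1}$$

Suppose a path starts at $u\notin O'$. Either $u\in S$, or $u\notin O$ and $\mathrm{out}_f(u)>\mathrm{out}_{f^*}(u)\ge e(u)$. In both cases $\pi(u)=0$, so $c_J\le\epsilon_J$. The same bound holds for cycles.

For $o\in O'$, let $W_o$ be the total amount on paths from $o$ to $S'$, and let $x_{os}$ be the fraction of it that ends at $s$. If $W_o=0$, take any probability vector $(x_{os})_{s\in S'}$. Put $G_o=W_o\pi(o)$, and let $N_o$ be the sum of $c_J$ over the other paths from $o$. Then
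$$\Psi(S)\le\gamma^\top|f|\le\sum_Jc_J+\Delta\le\sum_{o\in O'}(G_o+N_o)+2\Delta.\tag{2}$$

**Step 3: Rescaling paths.** For multipliers $\xi_J\in[0,10]$, let $f^\xi$ be $f^*$ plus $\xi_Jw_J$ units along each $J$. Then $|f^\xi|\le y+y'$, where
$$y=|f|+\sum_J(\xi_J-1)\sigma_J,\qquad y'=\sum_J|\xi_J-1|\,\omega_J.$$
If $X_i=(A|f|)_i$ is positive, then $(Ay)_i/X_i$ is a convex combination of $1$ and the $\xi_J$, with weight $(A\sigma_J)_i/X_i$ on $\xi_J$. Jensen's inequality gives
$$(Ay)_i^z-X_i^z\le X_i^{z-1}\sum_J(\xi_J^z-1)(A\sigma_J)_i.$$
This is trivial if $X_i=0$. For the linear term of $F$, use $\xi-1\le(\xi^z-1)/z$.

Finally, $y+y'\le10(|f|+|f^*|)$ and $t^{z-1}$ is subadditive, so $\nabla F(y+y')\le10(\gamma+\gamma^*)$. By convexity, this bounds the effect of adding $y'$. Altogether,
$$F(|f^\xi|)-\Psi(S)\le\frac1z\sum_J(\xi_J^z-1)c_J+10\sum_J|\xi_J-1|\,\epsilon_J.\tag{3}$$

**Step 4: Moves.** Say that $s$ *captures* $o$ if $x_{os}>9/10$. A move $(s,o)$ closes $s\in S'$ and opens $o\in O'$. Either entry may be $\emptyset$, with $x_{o\emptyset}=G_\emptyset=N_\emptyset=0$. The move is *admissible* if $s$ captures nothing other than $o$. For an admissible move, set

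- $\xi_J=0$ on paths that start at $o$ or end at $s$;
- $\xi_J=1/(1-x_{o's})\le10$ on paths from $o'\in O'-o$ to $S'-s$;
- $\xi_J=1$ otherwise.

We check that $f^\xi$ drains $e$ to $S-s+o$. Consider a site $u$ outside this set.

- If paths end at $u=s$, its outflow becomes $\mathrm{out}_{f^*}(s)\ge e(s)$.
- If paths end at $u\ne s$, then $u\notin S$ and their multipliers are at most one. The outflow is at least $\mathrm{out}_f(u)\ge e(u)$.
- If paths start at $u\notin O$, the outflow is at least $\mathrm{out}_{f^*}(u)\ge e(u)$.
- If paths start at $u\in O$, then $u\in O'-o$, and its outflow is unchanged.
- Otherwise $f$, $f^*$ and $f^\xi$ have the same outflow at $u$, and $u\notin S\cap O$.

Put $\ell(x)=(1-x)^{1-z}-1\ge0$. Apply (1) to the paths from $O'$ to $S'$ in (3), and use $|\xi^z-1|\le20|\xi-1|$. After dropping nonpositive terms, we obtain
$$z\big(\Psi(S-s+o)-\Psi(S)\big)\le-(G_o+N_o)+\sum_{o'\ne o}\ell(x_{o's})G_{o'}+40\sum_J|\xi_J-1|\,\epsilon_J.\tag{4}$$
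If $(s,\emptyset)$ is admissible, the right side for $(s,o)$ is at most the sum of the right sides for $(s,\emptyset)$ and $(\emptyset,o)$.

**Step 5: Weighting the moves.** If $o$ is not captured, let $\hat x_{os}=x_{os}$. Otherwise let $\hat x_{os}$ be one at its captor and zero elsewhere. The numbers $a_s=\sum_o\hat x_{os}$ have average one, since $|S'|=|O'|$. Each $s\in S'$ generates weighted moves as follows.

1. If $a_s\le1$, it generates each $(s,o)$ with weight $4\hat x_{os}$, and $(s,\emptyset)$ with weight $4(1-a_s)$.
2. If $1<a_s<3/2$, keep one largest $\hat x_{os}$ and decrease the others, obtaining nonnegative $\tilde x_{os}$ with sum one. Any decreased entry was at most $3/4$. Generate each $(s,o)$ with weight $\tilde x_{os}$ and each $(\emptyset,o)$ with weight $4(\hat x_{os}-\tilde x_{os})$.
3. If $a_s\ge3/2$, it generates each $(\emptyset,o)$ with weight $\hat x_{os}$.

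All moves of positive weight are admissible. Each $s$ is closed with total weight at most $4$, and each $o$ is opened with total weight in $[1,4]$. For every $J$, the weighted sum of $|\xi_J-1|$ is therefore at most $4+4+40$.

We next bound the coefficient of $G_o$ in the weighted sum of the right sides of (4). Suppose $o$ is not captured, and write $x=x_{os}$ and $\tilde x=\tilde x_{os}$. The key inequality is
$$-x+(1-x)\ell(x)=(1-x)^\eta-1\le-\eta x.$$
In the first case, the moves generated by $s$ contribute at most $-4\eta x$. In the second they contribute
$$-\tilde x+(1-\tilde x)\ell(x)-4(x-\tilde x)\le-\eta x+(x-\tilde x)\big((1-x)^{1-z}-4\big)\le-\eta x.$$
In the third they contribute $-x$. Summing over $s$ gives at most $-\eta$.

If $o$ is captured, its captor contributes at most $-1$. The other sinks contribute at most $4\sum_sx_{os}/(1-x_{os})\le4/9$. The coefficient is again at most $-\eta$. The coefficient of $N_o$ is always at most $-1$.

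**Step 6: Combining the inequalities.** The moves $(\emptyset,o)$ have total weight at most
$$4\sum_{a_s>1}(a_s-1)=4\sum_{a_s<1}(1-a_s),$$
which is the total weight of the moves $(s,\emptyset)$. Pair them fractionally into swaps. This does not increase the weighted sum of the right sides of (4).

Only swaps and closures remain, with total weight at most $4k$. A closure cannot decrease $\Psi$. The hypothesis on swaps therefore gives
$$-\tfrac\eta2\Psi(S)\le-\eta\sum_o(G_o+N_o)+O(\Delta).$$
By (2), $\Psi(S)=O(\Delta/\eta)$. Hölder's inequality gives
$$\Delta\le2\Psi(O)+2\Psi(S)^{1-1/z}\Psi(O)^{1/z}.$$
Hence either $\Psi(S)\le\Psi(O)$ or $\Psi(S)^{1/z}=O(1/\eta)\Psi(O)^{1/z}$. ∎

*Proof of Theorem 4.* The case $k_g=0$ is trivial. Otherwise take $\eta=1/\lceil\log_2(4K)\rceil$ and
$$\lambda_{uv}=d_{uv}^2/\Theta,\qquad(Ay)_u=\sum_vd_{uv}y_{uv}\big/\sqrt{m_u\Theta}.$$
The energy of a flow with loads $y$ is then $\Theta(\lambda^\top y+\|Ay\|_2^2)$. If $\mathcal E_g(O)\le\Theta$, we have $\Psi(O)\le1+K^{\eta/2}\le3$, because $A$ has at most $K$ rows.

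Start from any set of $k_g$ sites and repeatedly make the best swap. Stop once $\Psi(S)\le3$ or the hypothesis of Theorem 5 holds. The initial value is at most exponential in the input size, and each step multiplies it by at most $1-\Omega(\eta/k_g)$. There are thus polynomially many steps. Each value of $\Psi$ is the optimum of a convex program, and additive accuracy a small multiple of $\eta/k_g$ suffices.

At termination $\Psi(S)=O(\eta^{-z})$. Since $\|\cdot\|_2\le\|\cdot\|_z$,
$$\mathcal E_g(S)\le\Theta\big(\Psi(S)+\Psi(S)^{2/z}\big)=O(\eta^{-2})\,\Theta.\qquad∎$$

## 5. Second Stage: Assigning Points via Transportation and Rounding

We now prove Theorem 3. Write $\mathcal E=\mathcal E_R(S_R)+\mathcal E_B(S_B)$, which is finite (by Lemma 2 when $k_g=0$). We use the flows only through the following inequality.

**Lemma 3.** *Suppose $\psi:\mathcal L\to\mathbb R_{\ge0}$ vanishes on $S_g$ and $|\psi(u)-\psi(v)|\le c\,(\tau_ud_{uv}+d_{uv}^2)$ for all $u,v$. Then*
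$$\sum_ue_g(u)\psi(u)\le c\Big(\mathcal E\sum_um_u\tau_u^2\Big)^{1/2}+c\,\mathcal E.$$

*Proof.* For a least-energy flow $f$, the left side is at most
$$\sum_u\mathrm{out}_f(u)\psi(u)=\sum_{u,v}f_{uv}\big(\psi(u)-\psi(v)\big).$$
Apply the hypothesis and Cauchy–Schwarz. ∎

### 5.1. The Exempt Sites Are Good Centers

Let $Z=S_R\cup S_B$, which is nonempty. The *home* of a point or site is its nearest site in $Z$. Let $D(u)$ be the distance from $u$ to its home, and put $H=\sum_um_uD(u)^2$.

Neither set was chosen to lie near all of the data. A strict majority threshold forces their union to do so.

**Lemma 4.** $H=O(q^2)\,\mathcal E$.

*Proof.* Lemma 3 applies to both groups with $\psi=D^2$, $\tau=D$ and $c=2$. Since $e_R(u)+e_B(u)=(2\alpha-1)m_u\ge m_u/q$, adding the two inequalities gives $H/q\le4\sqrt{\mathcal EH}+4\mathcal E$. ∎

### 5.2. From Flows to Blocks

We state the next two lemmas for red. The blue versions are symmetric. Let $\rho=(q-p)/p\in[1/q,1)$. A nonempty set with $r$ red and $b$ blue points represents red exactly when $b\le\rho r$.

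Consider the transportation problem that ships all $b_u$ blue points from each site $u$, at cost $d_{uv}^2$ per unit sent to $v$. A site $v\notin S_R$ has capacity $\rho r_v$, and sites in $S_R$ are uncapacitated. Points that stay at their site count against its capacity.

The problem is feasible. This is clear if $S_R\neq\emptyset$, and otherwise the draining flow implies $\sum_ue_R(u)\le0$. Let $V$ be its optimal fractional value.

**Lemma 5.** $V=O(q)\,\mathcal E$.

*Proof.* Take an optimal solution $t$ and an optimal dual solution $(a,\pi)$. Thus $\pi\ge0$, $\pi=0$ on $S_R$, and $a_u\le\pi_v+d_{uv}^2$, with equality when $t_{uv}>0$. Define
$$\psi(w)=\min_v\,(\pi_v+2d_{wv}^2).$$
Then $\psi\ge0$ and $a_u\le\psi(u)\le\pi_u$. Hence $\psi$ vanishes on $S_R$, and
$$V=\sum_u(b_ua_u-\rho r_u\pi_u)\le\sum_u(b_u-\rho r_u)\psi(u)=\frac1\alpha\sum_ue_R(u)\psi(u).$$

If $\pi_u=0$, put $\tau_u=0$. Otherwise $u$ is filled to capacity, and we let $\tau_u$ be the least $d_{ij}$ with $t_{ij}>0$ and $u\in\{i,j\}$. Such a site ships $b_u$ units and receives $\rho r_u$, all over distance at least $\tau_u$. Since $b_u+\rho r_u\ge\rho m_u$, we get $\sum_um_u\tau_u^2\le2V/\rho$.

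Let $v$ attain the minimum in $\psi(w)$, and write $h=d_{wv}$. We claim that $h\le3T$ for every $u$, where $T=\tau_u+d_{uw}$. If $\pi_u=0$, this follows from $2h^2\le\psi(w)\le2d_{uw}^2$. Otherwise let $(i,j)$ attain $\tau_u$. Both $i$ and $j$ are within $T$ of $w$, so
$$\pi_v+2h^2\le\pi_j+2T^2\le a_i+2T^2\le\pi_v+(T+h)^2+2T^2.$$
This gives $h\le3T$.

For any $w'$, using the same $v$ gives $\psi(w')-\psi(w)\le4hd_{ww'}+2d_{ww'}^2$. Applying this in both directions between $u$ and $w$ yields
$$|\psi(u)-\psi(w)|\le14(\tau_ud_{uw}+d_{uw}^2).$$
Lemma 3 now gives $\alpha V\le14\sqrt{2\mathcal EV/\rho}+14\mathcal E$, which proves the lemma. ∎

The capacities $\rho r_v$ need not be integers, so rounding $t$ directly could violate fairness. We first regroup the red points. Add $\lceil n/\rho\rceil$ *dummy* red points at each site of $S_R$.

**Lemma 6.** *In polynomial time, the real and dummy points can be partitioned into blocks of at most $q$ points, each representing red, whose squared diameters sum to at most $q^{O(1)}V$.*

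*Proof.* Give every site capacity $\rho$ times its number of red points, including dummies. This leaves the value $V$ unchanged. A basic optimal solution consists of multiples of $1/p$, so the squared lengths of its shipments sum to at most $pV$.

Form a graph on the sites that contain red points. For each origin, join its nearest destination to each of its other destinations. The squared edge lengths sum to at most $4pV$. All shipments from one origin enter one component, so each component receives an integer amount.

Take an Euler tour of a spanning tree of each component. List each site of even depth at its first visit and each site of odd depth at its last visit, as in the classical ordering of Sekanina (1960). Every step from odd to even depth lists one of its ends, so consecutive listed sites are at most three steps apart. Order the red points of the component accordingly. Over all components, the squared distances between consecutive red points sum to $O(pV)$.

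Cut a component's $N$ red points into consecutive sets $T_1,\dots,T_h$ of size $p$, with $T_h$ possibly smaller. Spread each site's incoming blue load equally over its red points, and give $T_i$ capacity $\lfloor\rho|T_i|\rfloor$. For $i<h$, this is exactly $q-p\ge1$. Thus only $T_h$ can overflow, and by less than one.

Move this overflow to $T_{h-1}$, then any resulting overflow to $T_{h-2}$, and so on. The overflow never grows. It is also at most the original load of the set that passes it on, so no unit has to move twice. Nothing overflows from $T_1$, because the total load is an integer at most $\rho N$ and the total capacity is $\lfloor\rho N\rfloor$.

Let $\Lambda_i$ be the length of the path through the red points of $T_i\cup T_{i+1}$, with $T_{h+1}=\emptyset$. By Cauchy–Schwarz, $\sum_i\Lambda_i^2=O(p^2V)$ over all components. A unit now assigned to $T_i$ had its original destination within $\Lambda_i$ of the first point of $T_i$. Shipping all units to these first points therefore costs $O(V+q\sum_i\Lambda_i^2)$.

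The capacities are now integers, so an integral assignment of no greater cost can be computed. The blocks are the sets $T_i$ together with their assigned blue points. ∎

### 5.3. Combining the Two Groups

*Proof of Theorem 3.* We first assign the points to $Z$, and then adjust the number of clusters.

**Assignment.** The sets $U_R=Z\setminus S_R$, $U_B=Z\setminus S_B$ and $S_R\cap S_B$ partition $Z$. Points whose home is in $S_R\cap S_B$ go home. Points whose home is in $U_R$ are assigned using the red blocks, as follows.

- If every member of a block has its home in $U_R$, send the whole block to the home of one member. Such a block contains no dummy.
- Otherwise some member, real or dummy, has a home $s\in S_R$. Among the members with home in $U_R$, send the blue ones to $s$ and the red ones home.

Assign the points with home in $U_B$ symmetrically, using the blue blocks. Discard all dummies.

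A site in $U_R$ receives only whole red blocks and individual red points. Its cluster is therefore empty or represents red. The same holds for $U_B$ and blue.

Each point either goes home or travels at most the diameter of its block plus the distance from one member of that block to its home. Blocks have at most $q$ members, so Lemmas 4–6 bound the site cost by $q^{O(1)}\mathcal E$. From now on we only split clusters, which does not increase the cost.

**Labels.** Let $\beta_0=K-\beta_R-\beta_B$ and $j=|S_R\cap S_B|$. Label the clusters in $U_R$ red, those in $U_B$ blue, and the other $j$ free. We have
$$|U_R|+j\le\beta_R+\beta_0,\qquad|U_B|+j\le\beta_B+\beta_0,\qquad|U_R|+|U_B|+j\le K.\tag{5}$$
The last inequality holds because both groups chose from the same set of at most $K$ sites.

If $j\ge\beta_0$, split $j-\beta_0$ free clusters into their red and blue parts, and label the parts by color. If $j<\beta_0$, relabel as free any clusters of color $g$ beyond $\beta_g$. In the latter case, (5) bounds the number of free clusters by
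$$j+(|U_R|-\beta_R)^++(|U_B|-\beta_B)^+\le\beta_0.$$
After deleting empty clusters, we have at most $\beta_R$ red, $\beta_B$ blue and $\beta_0$ free clusters in both cases.

**Meeting the requirements.** While there are fewer than $\beta_R$ red clusters, create one using the first applicable rule.

1. If a red point lies outside the red clusters, make it a singleton.
2. If a red cluster has more than $p$ red points, split off $p$ of them together with $q-p$ blue points, or all its blue points if it has fewer. Both parts represent red.
3. Otherwise some red cluster has at least two red points, since $|X_R|\ge\beta_R$. Split off one, together with one blue point if there is any. The remainder represents red because $\rho<1$. The new cluster has additive violation at most $2\alpha-1$.

If $|X_R|\ge p\beta_R$, one of the first two rules always applies. Repeat the process for blue. No rule empties a cluster of the other color or lowers that color's share in it.

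Finally, while there are fewer than $K\le n$ clusters, choose one with at least two points and split off a singleton. If the cluster has a color label and contains a point of the opposite color, choose that point. This preserves the fairness guarantees. ∎

## 6. Conclusion

For two groups and a fixed rational majority threshold, MR-fair $k$-means separates into two sink location problems, and single swaps give an $O(\log^2K)$-approximation. The output is exactly fair when $|X_g|\ge p\beta_g$ for both groups. In that case it can warm-start MiniReL with exact assignment steps, which then inherits the guarantee. With two sensitive features, no comparable guarantee is possible unless P = NP.

We do not know whether two groups admit a constant factor. Our analysis also does not cover three or more disjoint groups in general, thresholds $\alpha\le1/2$, or bounds on cluster sizes. We have not optimized the dependence on $q$ or evaluated the algorithm numerically.

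## Appendix A. Proof of Theorem 2

It is NP-hard to decide whether a planar graph of maximum degree three has a vertex cover of size $k$ (Garey and Johnson 1977). Such a graph can be drawn in polynomial time on the integer grid, with edges as internally disjoint grid paths of polynomial total length $\Lambda$ (Tamassia and Tollis 1989). Assume it has no isolated vertices.

**Construction.** Write $\alpha=p/q$. For positive integers $j$ and $\delta$ chosen below, put $L=2^{j+1}$, $Y=L^2/4$ and $N=6j+4$. Scale the drawing by $2NL$. The sites are the integer points on it, and $K$ is their number. Thus $L\le K\le4NL\Lambda$. Put $w=4\delta K$ and $W=2qwY$.

The two features take values $\{A,A'\}$ and $\{C,D,E\}$. Each site holds $W$ points in one of three compositions.

| Kind | Composition | Groups with share exactly $\alpha$ |
|---|---|---|
| I | $\alpha$ of $A'D$, $\;1-\alpha$ of $A'E$ | $D$ |
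| II | $2\alpha-1$ of $AC$, $\;1-\alpha$ of $AE$, $\;1-\alpha$ of $A'C$ | $A,C$ |
| III | $\alpha$ of $AC$, $\;1-\alpha$ of $A'E$ | $A,C$ |

A *half-edge* runs from the midpoint of an edge to an endpoint. Cut each half-edge into $N$ stretches of at least $L$ sites. Starting at the midpoint, their kinds are I followed by $2j+1$ repetitions of the triple (II, III, I). Add $w$ surplus points of type $A'E$ at each midpoint.

Let $\beta_A=\beta_C$ be the number of sites of kinds II and III. Let $\beta_D$ be the number of sites of kind I, minus $k$. The other requirements are zero.

**A vertex cover gives a cheap clustering.** Place one center at each site. For each edge, follow a half-edge to an endpoint in the cover. Before that endpoint, each site of kind I or III passes $w$ of its own $A'E$ points to the next site. Each site of kind II passes $w$ points of each of the types $AE$ and $A'C$, and takes back $w$ points of type $AC$.

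Every step transfers a net of $w$ points and a net of zero members of $A$, $C$ and $D$. So every site outside the cover ends with $W$ points and its original counts of these groups. The clustering is MR-fair and costs at most $3wK$.

**Without a cover, every clustering is expensive.** Take a clustering with additive violation $\delta$. Move each center to its nearest site, which multiplies the cost by at most four. We show that the new cost $\Phi$ is at least $\alpha wY/2$.

We may assume $\Phi<\alpha W/4$, so fewer than $\alpha W/4$ points leave their sites. Each site then hosts exactly one cluster. If a site has no member of a group, its cluster falls short of that group's threshold by more than $\alpha W/2\ge\delta$. Hence, up to violation $\delta$, all clusters of kinds II and III represent $A$ and $C$, and all but at most $k$ clusters of kind I represent $D$.

For each failing site, choose a half-edge containing it and put its endpoint in a set $U$. Since $|U|\le k$, some edge is not covered by $U$. Give each site $u$ a price $y_u$ as follows.

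- Half-edges ending in $U$ have price zero.
- Edges not covered by $U$ have price $Y$.
- Every other half-edge has price zero on its first stretch and $2^{i-1}$ on its $i$th triple. Its last price is $Y$.

These rules agree at shared sites, and every failing site has price zero. Define the value of a type $t$ at $u$ by
$$\phi_u(t)=\begin{cases}y_u\big(\mathbf 1[t\in D]-\alpha\big)&\text{for kind I},\\[2pt] y_u\big(\tfrac12\mathbf 1[t\in A]+\tfrac12\mathbf 1[t\in C]-\alpha\big)&\text{for kinds II and III}.\end{cases}$$
We claim that, whenever $t$ is present at $u$,
$$\phi_v(t)-\phi_u(t)\le\|u-v\|^2.\tag{6}$$

Values at price at most $y$ lie in $[-\alpha y,(1-\alpha)y]$. This proves (6) if $\|u-v\|\ge L/2$ or if both prices are at most one.

If $\|u-v\|<L/2$, the sites lie on the same or adjoining scaled grid segments, so they are fewer than $L$ steps apart along the drawing. Merge stretches that share a midpoint or a vertex. Then $u$ and $v$ lie in the same or adjacent stretches. The value functions agree within a stretch and between adjacent stretches of kinds II and III.

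The remaining case pairs kind I at price $y$ with kind III at price $y'=y$, or with kind II at price $y'\in[y,2y]$.

- A type present in kind I has value at least $-\alpha y$ there, and value $-\alpha y'\le-\alpha y$ at the other site.
- A type present in kind II or III has value $-\alpha y$ in kind I. In kind III its value is at least $-\alpha y$. In kind II its value is at least $(\frac12-\alpha)y'\ge(1-2\alpha)y\ge-\alpha y$.

This proves (6). Now sum (6) over all points, with $v$ the center of the point's cluster. Each cluster has total value at least $-\delta Y$. The $W$ regular points at a site have total initial value zero. The surplus points have nonpositive initial value, and those of an uncovered edge have total value $-\alpha wY$. Therefore
$$\Phi\ge\alpha wY-\delta KY\ge\alpha wY/2.$$

**Parameters.** The ratio between the costs in the two cases is at least
$$\frac{\alpha wY/8}{3wK}=\frac{\alpha L^2}{96K}=\Omega\Big(\frac{K}{N^2\Lambda^2}\Big).$$
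Choose $L=\Theta(\Lambda^{3/\varepsilon})$. Since $N=O(\log L)$ and $K\ge L$, this ratio exceeds $K^{1-\varepsilon}$ for all large instances.

Finally, $n\le K(W+w)=M\delta$, where $M$ is polynomial in $K$ and independent of $\delta$. Taking $\delta=\lceil M^{1/\varepsilon}\rceil$ gives $n^{1-\varepsilon}\le\delta$ and keeps the instance polynomial in size. ∎
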